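# The Exact Exponent of Filtered DPSGD: 8/15 for Stable Filters and Lipschitz Hessians in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The DOPPLER method passes the noisy gradients of differentially private SGD (DPSGD) through a low-pass filter. Its analysis gives a constant-factor gain, and leaves open whether filtering can improve the privacy-utility *rate* and whether high-order filters are worth their memory. We answer both questions for non-convex objectives with Lipschitz gradient and Hessian, when clipping is inactive.

Let $\alpha\propto\sqrt{d\ln(1/\delta)}/(N\epsilon)$ be the privacy noise level. We show that a first-order filter reduces the expected gradient norm at a random iterate from $\alpha^{1/2}$ to $\alpha^{8/15}$. We then prove three lower bounds, valid for small $\alpha$, dimension $d\ge\alpha^{-5}$, and at most $\exp(\alpha^{-1/2})$ steps. First, on one explicit objective, every iterate of every time-invariant filter that is stable on convex quadratics has gradient norm $\Omega(\alpha^{8/15})$, whatever the order of the filter. Second, stably tuned momentum cannot improve on $\alpha^{1/2}$. Third, no post-processing of the privatized gradients can improve on $\alpha^{4/7}$, which a known nonlinear method attains. Momentum, stable filters, and general post-processing therefore have three different exact exponents: $1/2<8/15<4/7$.

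## 1 Introduction

Differentially private (DP) training adds Gaussian noise to every gradient, and this noise grows with the model size and the number of steps (Abadi et al., 2016). Processing the noisy gradients further costs no privacy, so it is natural to try to denoise them.

Zhang et al. (2024) proposed doing so in the frequency domain. Gradients change slowly while DP noise is white, so their method, DOPPLER, applies a linear low-pass filter of arbitrary order before the update. It improves test accuracy in their experiments. Their theory assumes a bound on the auto-correlation of the gradients along the trajectory, and improves the guarantee of DPSGD by a constant factor.

Three questions remain. 1) Can a filter improve the rate, under assumptions on the objective alone? 2) Can a filter do anything that momentum cannot, and does a higher order help? 3) Is filtering the best use of the privatized gradients?

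We measure utility by the gradient norm, as a function of the noise level $\alpha$ defined in (2). Clipping is inactive throughout.| Method | Lipschitz gradient | Also Lipschitz Hessian | $p\ge3$ Lipschitz derivatives |
|---|---|---|---|
| Stable DPSGD, with or without momentum | $1/2$ | $1/2$ | $1/2$ |
| Stable time-invariant filter, any order | $1/2$ | $\mathbf{8/15}$ | between $\frac8{15}$ and $\frac{4p}{7p+1}$ |
| Any post-processing | $1/2$ | $4/7$ | $\frac{2p}{3p+1}$, up to logarithms |

*Table 1: The exponent $r$ of the best worst-case gradient norm $\alpha^r$; larger is better. In the first two rows the output is a random iterate. The impossibility results hold in the high-dimensional regime (7).*

Our **contributions** are as follows.

- **A faster filter.** If the gradient and the Hessian are Lipschitz, a first-order filter with constant coefficients attains $\alpha^{8/15}$ at its own iterates (Theorem 3). It uses no restarts, normalization, or iterate averaging, and the bound has no logarithmic factor.
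- **Optimality over all orders.** In regime (7), no stable time-invariant filter does better, even at its best iterate and even with unlimited memory (Theorem 4). With any number of Lipschitz derivatives, the exponent stays below $4/7$.
- **Separation from momentum.** In the same regime, stable momentum has exponent $1/2$ however smooth the objective is (Theorem 5).
- **The limit of post-processing.** In the same regime, no optimizer that sees only the privatized gradients beats $\alpha^{2p/(3p+1)}$ (Theorem 6). This matches known nonlinear methods, up to logarithms when $p\geq3$.

## 2 Preliminaries

### 2.1 Notations & assumptions

We minimize $F(x)=\frac1N\sum_{i=1}^Nf(x;\xi_i)$ over $\mathbb R^d$, starting from $x_0=0$. Matrices and derivatives carry the operator norm. The letters $c,C$ denote positive constants that may change from line to line.

**A1 (Smoothness of order $p$).** For $j=1,\dots,p$, the derivative $\nabla^jF$ is $L_j$-Lipschitz.

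**A2 (Initial gap).** $F(0)-\inf F\le\Delta$.

**A3 (Bounded gradient).** $\|\nabla f(x;\xi)\|\le G$ for all $x,\xi$.

Thus $p=1$ is ordinary smoothness, and $p=2$ adds a Lipschitz Hessian. As in Zhang et al. (2024), the clipping threshold is $G$, so clipping never acts. We assume neither smoothness of the individual losses nor any auto-correlation bound.

### 2.2 Differential privacy and filtered DPSGD

Given a uniformly sampled minibatch $\mathcal B_t$ of size $B$, the privatized gradient is
$$g_t=\frac1B\sum_{\xi\in\mathcal B_t}\nabla f(x_t;\xi)+\mathcal N(0,\sigma_{\rm DP}^2I_d)=:\nabla F(x_t)+w_t.\tag{1}$$
A *post-processing optimizer* chooses each $x_t$, and its output, from the earlier $g_j$ and its own randomness.

**Theorem 1 (Privacy guarantee; Abadi et al., 2016).** *There are constants $c_{\rm DP},C_{\rm DP}$ such that, if $\epsilon<c_{\rm DP}B^2T/N^2$ and $\sigma_{\rm DP}^2=C_{\rm DP}G^2T\ln(1/\delta)/(N\epsilon)^2$, then releasing $g_0,\dots,g_{T-1}$ is $(\epsilon,\delta)$-DP.*

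We always use this calibration, and write it as
$$d\sigma_{\rm DP}^2=\alpha^2T,\qquad \alpha=\frac{G\sqrt{C_{\rm DP}\,d\ln(1/\delta)}}{N\epsilon}.\tag{2}$$
The optimizer is free to choose $T$.

*Filtered DPSGD* is the recursion
$$m_t=-\sum_{j=1}^{n_a}a_jm_{t-j}+\sum_{j=0}^{n_b}b_jg_{t-j},\qquad x_{t+1}=x_t-\eta m_t,\tag{3}$$
with zero initial state. This is DOPPLER without its start-up rescaling of $m_t$, which is not time-invariant and which we do not analyze. Every such recursion has the form
$$x_t=-\sum_{j=1}^th_jg_{t-j},\qquad H(z):=\sum_{j\ge1}h_jz^j.\tag{4}$$
Our lower bound allows any real sequence $(h_j)$ with the following property.

**Definition 1 (Stable filter).** The filter is *stable* if $H$ is analytic in $|z|<1$ and $1+\lambda H(z)\ne0$ there for every $\lambda\in[0,L_1]$.

In words, the method does not diverge exponentially on any convex quadratic of curvature at most $L_1$. For plain DPSGD this is the usual condition $0\le\eta\le2/L_1$.

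### 2.3 Related work

**Filters for DP training:** DiSK (Zhang et al., 2025) and FIBER (Dm et al., 2026) develop the approach of DOPPLER further. To our knowledge, no improvement in the exponent was known for the iterates of (3). When each individual loss is smooth, privatizing gradient *differences* gives $\alpha^{2/3}$ (Arora et al., 2023). That method is not a post-processing of (1).

**Higher-order smoothness:** With exact gradients and a Lipschitz Hessian, about $\gamma^{-7/4}$ steps suffice to reach gradient norm $\gamma$, using negative-curvature steps or restarts (Carmon et al., 2017; Jin et al., 2018; Li and Lin, 2023). Zhou (2026) proves a matching deterministic lower bound. Okamura et al. (2024) obtain this rate for an average of the heavy-ball trajectory.

Composing $\gamma^{-7/4}$ Gaussian mechanisms suggests the exponent $8/15$. However, acceleration amplifies noise (Mohammadi et al., 2021), and a linear filter cannot restart. Conversely, a filter may use far more than $\gamma^{-7/4}$ noisy gradients, so query lower bounds do not limit it to this exponent.

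With noisy gradients of bounded variance, Fang et al. (2019) and Cutkosky and Mehta (2020) obtain the rate $T^{-2/7}$ for $p=2$. He (2024) obtains $\tilde O(T^{-p/(3p+1)})$. These guarantees concern points other than those at which the gradients are evaluated. The stochastic lower bounds of Arjevani et al. (2020, 2023) tailor the noise to the hard instance, so they do not apply to isotropic DP noise.

**Borrowed tools:** The filter we analyze is quasi-hyperbolic momentum (Ma and Yarats, 2019), a discretization of Hessian-driven damping (Alvarez et al., 2002). Our hard instances build on the chain of Carmon et al. (2020). Converting stability into a conformal mapping problem is a classical idea in control (Tannenbaum, 1980), which Ugrinovskii et al. (2023) applied to optimization of quadratics.

## 3 A signal processing perspective

This section explains the exponent heuristically and is not used in the proofs. Set all problem constants to one. Let $\gamma$ be the target gradient norm and $\sigma^2=\alpha^2T$. Let $m$ be the number of steps after which the accumulated gain $\sum_{j\le m}|h_j|$ reaches a constant.

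**Noise limits the bandwidth.** In directions of unit curvature, the loop averages only about $m$ noise samples. The gradient at the iterate is therefore at least $\sigma/\sqrt m$, which forces $m\gtrsim\sigma^2/\gamma^2$.

**Stability limits the slope.** A stable $H$ omits the ray $(-\infty,-1]$. Its gain over $t\ge m$ steps can then be at most about $(t/m)^2$, whatever its order. DPSGD has gain only $t/m$. Momentum reaches $(t/m)^2$, but it resonates and accumulates noise. Adding one zero to the filter damps this resonance.

**Smoothness limits the coherence.** A gradient of size $\gamma$ can turn after a distance $R=\gamma^{1/p}$, and can do so $1/(\gamma R)$ times. Each stretch requires gain $R/\gamma$, hence $m\sqrt{R/\gamma}$ steps.

Together these give $T\gtrsim\sigma^2\gamma^{-7/2}R^{-1/2}$, that is, $\gamma\gtrsim\alpha^{4p/(7p+1)}$.

## 4 The proposed filter

In this section and in Sections 5.1–5.2, we divide the losses by $L_1$, so that $L_1=1$. For $0<\theta\le1$ and $0<s\le\theta/4$, set $v_0=0$ and run
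$$x_{t+1}=x_t+s(v_t-g_t),\qquad v_{t+1}=(1-s\theta)v_t-sg_t.\tag{5}$$
This is (3) with $n_a=n_b=1$ and
$$a_1=-(1-s\theta),\qquad b_0=\frac{\theta}{1+\theta},\qquad b_1=-(1-s\theta-s)b_0,\qquad\eta=\frac s{b_0}.$$

**Connection to momentum:** The filter has unit gain and stores one extra vector. It differs from momentum only through $b_1<0$, which gives the current gradient extra weight.

**Stability:** For $\lambda\in(0,1]$, the closed-loop multipliers are $1+s\mu$, where $\mu^2+(\lambda+\theta)\mu+\lambda(1+\theta)=0$. Real roots $\mu$ lie in $(-2,0)$. Complex roots give $|1+s\mu|^2=1-s(\lambda+\theta)+s^2\lambda(1+\theta)<1$. Hence the filter is stable.

## 5 Theoretical analysis

### 5.1 Convergence analysis

**Theorem 2 (Convergence).** *Assume A1 with $p=2$ and $L_1=1$, and A2. Suppose that, given the past, $w_t$ has mean zero and $\mathbb E\|w_t\|^2\le\sigma^2$. Let $0<\theta\le1$, $0<s\le\theta/4$ and $sT\ge\theta^{-3}$. Then, for an absolute constant $C$, the iterates of (5) satisfy*
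$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le C\Big(\sqrt s\,\sigma+\theta V+\frac{L_2V^2}{\theta^2}\Big),\qquad V^2:=\frac2\theta\Big(\frac{\Delta}{sT}+s\sigma^2\Big).\tag{6}$$

The proof is in Appendix A. An energy estimate bounds the root-mean-square velocity by $V$. We then freeze the Hessian on a window of steps. We solve its decaying modes forward in time and its growing modes *backward* in time. This handles negative curvature without any action by the algorithm.

### 5.2 Privacy guarantee

**Theorem 3 (Privacy-utility trade-off).** *Assume A1–A3 with $p=2$ and $L_1=1$. Put $\gamma=(\alpha^8\Delta^4L_2)^{1/15}$, and suppose $\gamma\le\min\{\Delta L_2,1/L_2\}$. Take any $T\ge\max\{4\Delta/\gamma^2,\ G^2/(B\alpha^2)\}$ that meets the condition of Theorem 1, and set*
$$\theta=(L_2\gamma)^{1/4},\qquad s=\frac{\Delta\theta}{\gamma^2T}.$$
*Then (5) is $(\epsilon,\delta)$-DP, and*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\le C\,(\Delta^4L_2)^{1/15}\alpha^{8/15}.$$

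*Proof.* Privacy follows from Theorem 1 by post-processing. We have $\theta\le1$, $s\le\theta/4$ and $sT\theta^3=\Delta L_2/\gamma\ge1$. The noise variance is at most $\alpha^2T+G^2/B\le2\alpha^2T=:\sigma^2$. The choice of $\gamma$ gives $\alpha^2sT=\gamma^2$. Thus $s\sigma^2=2\gamma^2$ and $V^2\le6\gamma^2/\theta^2$, so each term in (6) is $O(\gamma)$. ∎

### 5.3 Limits of the low-pass filter

Fix an integer $p\ge1$ and positive numbers $\Delta,G,L_1,\dots,L_p$. In this section, $c$ and $\alpha_0$ depend only on these. We work in the regime
$$\alpha\le\alpha_0,\qquad d\ge\alpha^{-5},\qquad1\le T\le\exp(\alpha^{-1/2}).\tag{7}$$
All samples in our hard instances have the same loss, so the results hold for every batch size.

**Theorem 4 (Filters of every order).** *In regime (7), there is an objective satisfying A1–A3, independent of the filter and of $T$, with the following property. For every stable filter, with probability at least $0.99$,*
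$$\min_{0\le t\le T}\|\nabla F(x_t)\|\ge c\,\alpha^{4p/(7p+1)}.$$

For $p=2$ this matches Theorem 3. A higher order can therefore improve the worst-case guarantee by at most a constant factor, even if the best checkpoint is selected for free. For $p=1$ it matches the $O(\alpha^{1/2})$ rate of plain DPSGD (Zhang et al., 2024, Theorem 3), so the gain in Theorem 3 does require more than a Lipschitz gradient.

**Theorem 5 (Momentum).** *In regime (7), consider $m_t=\beta m_{t-1}+(1-\beta)g_t$ with any stable choice of $\beta\in[0,1)$ and $\eta>0$. Then some objective satisfying A1–A3 has*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|\ge c\,\alpha^{1/2}.$$

**Theorem 6 (Arbitrary post-processing).** *In regime (7), for every post-processing optimizer there is an objective satisfying A1–A3 on which its output $\hat x$ has*
$$\|\nabla F(\hat x)\|\ge c\,\alpha^{2p/(3p+1)}$$
*with probability at least $0.99$.*

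The proofs are in Appendices B–D.

Known methods match Theorem 6. With $T=\lceil\alpha^{-2}\rceil$, the noise in (1) has bounded variance. Under A1, A2 and bounded variance, the method of Cutkosky and Mehta (2020) has expected gradient norm $O(T^{-2/7})=O(\alpha^{4/7})$ for $p=2$. The method of He (2024) has $\tilde O(T^{-p/(3p+1)})=\tilde O(\alpha^{2p/(3p+1)})$ for all $p\ge2$. This completes Table 1.

## 6 Conclusion and discussion

Under a Lipschitz Hessian, filtering improves the privacy-utility exponent of DPSGD from $1/2$ to $8/15$. In high dimension, one pole and one zero achieve all that stable time-invariant filters can achieve in the worst case, up to a constant. More general post-processing is polynomially better still.

**Limitations:** The exact exponent of filters for $p\ge3$ remains open. Theorem 4 concerns the iterates of stable time-invariant filters. Schedules, start-up rescaling and averaged outputs are covered only by Theorem 6. Theorem 3 bounds the expected gradient norm, not its square. We do not treat active clipping, and we report no experiments.

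## References

- M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. *CCS*, 2016.
- F. Alvarez, H. Attouch, J. Bolte, P. Redont. A second-order gradient-like dissipative dynamical system with Hessian-driven damping. *J. Math. Pures Appl.*, 2002.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. *COLT*, 2020.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart, E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.
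- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.
- D. Dm, T. Do, M. S. Hoang, A. L. D. Tran, D. Kim, H. Nguyen. FIBER: a differentially private optimizer with filter-aware innovation bias correction. arXiv:2605.03425, 2026.
- C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.
- C. He. A stochastic first-order method with multi-extrapolated momentum for highly smooth unconstrained optimization. arXiv:2412.14488, 2024.
- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. *COLT*, 2018.
- H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.
- J. Ma, D. Yarats. Quasi-hyperbolic momentum and Adam for deep learning. *ICLR*, 2019.
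- H. Mohammadi, M. Razaviyayn, M. Jovanović. Robustness of accelerated first-order algorithms for strongly convex optimization problems. *IEEE Trans. Autom. Control*, 2021.
- K. Okamura, N. Marumo, A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. Preprint, 2024.
- A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- V. Ugrinovskii, I. Petersen, I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
- X. Zhang, Z. Bu, M. Hong, M. Razaviyayn. DOPPLER: differentially private optimizers with low-pass filter for privacy noise reduction. arXiv:2408.13460, 2024.
- X. Zhang, Z. Bu, B. Balle, M. Hong, M. Razaviyayn, V. Mirrokni. DiSK: differentially private optimizer with simplified Kalman filter for noise reduction. *ICLR*, 2025.
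- D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

## Appendix A: Proof of Theorem 2

Write $u_t=\nabla F(x_t)$, $A_t=\nabla^2F(x_t)$ and $\varsigma^2=s\sigma^2$. Let $\mathcal R=\varsigma+\theta V+L_2V^2/\theta^2$ be the target bound. Note that $\varsigma^2\le\theta V^2$.

### A.1 Energy

Let $E_t=F(x_t)+\frac12\|v_t\|^2$. By smoothness, conditionally on the past,
$$\begin{aligned}\mathbb E_t[E_{t+1}-E_t]&\le s\langle u_t,v_t-u_t\rangle-s\langle v_t,\theta v_t+u_t\rangle+\tfrac{s^2}2\big(\|v_t-u_t\|^2+\|\theta v_t+u_t\|^2\big)+s^2\sigma^2\\&\le-\tfrac{s\theta}2\big(\|u_t\|^2+\|v_t\|^2\big)+s\varsigma^2,\end{aligned}$$
where the second line uses $s\le\theta/4$. Summing over $t$ gives
$$\frac1T\sum_{t<T}\mathbb E\big(\|u_t\|^2+\|v_t\|^2\big)\le V^2.\tag{8}$$

### A.2 The linearized loop

For $\theta^2\le|\lambda|\le1$, put $\omega=|\lambda|^{1/2}$ and
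$$M_\lambda=I+sJ,\qquad J=\begin{pmatrix}-\lambda&\lambda/\omega\\-\omega&-\theta\end{pmatrix}.$$

**Lemma 1.** *There are real matrices $\mathcal G_i(\lambda)$, $i\in\mathbb Z$, with $\|\mathcal G_i(\lambda)\|\le4e^{-s(\theta+|\lambda|)|i|/8}$, such that every solution of $\xi_{j+1}=M_\lambda\xi_j+f_j$ satisfies, for $a\le t<b$,*
$$\xi_t=\mathcal G_{t-a}\xi_a-\mathcal G_{t-b}\xi_b+\sum_{j=a}^{b-1}\mathcal G_{t-j-1}f_j.\tag{9}$$

*Proof.* Both $\theta$ and $|\lambda|$ are at most $\omega$.

If $\lambda<0$, then $J$ is symmetric, $\|J\|\le2\omega$ and $|\det J|\ge\omega^2$. Its eigenvalues $\mu$ therefore satisfy $\omega/2\le|\mu|\le2\omega$. Hence $|\ln(1+s\mu)|\ge s\omega/4\ge s(\theta+|\lambda|)/8$.

If $\lambda>0$, write $J=-\frac{\lambda+\theta}2I+J_0$. Then $\|J_0\|\le\frac32\omega$ and $J_0^2=-\tilde\omega^2I$, where $\tilde\omega^2=\omega^2-(\lambda-\theta)^2/4\ge\frac34\omega^2$. So the spectral projectors $\frac12(I\pm J_0/(\mathrm i\tilde\omega))$ have norm at most $2$. Both eigenvalues of $M_\lambda$ have squared modulus
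$$1-s(\lambda+\theta)+s^2\lambda(1+\theta)\le1-s(\lambda+\theta)/2.$$

In either case, let $P_{\rm in}$ and $P_{\rm out}$ be the spectral projectors for the eigenvalues inside and outside the unit circle. Set $\mathcal G_i=M_\lambda^iP_{\rm in}$ for $i\ge0$, and $\mathcal G_i=-M_\lambda^iP_{\rm out}$ for $i<0$. Solving for $P_{\rm in}\xi$ forward from $a$, and for $P_{\rm out}\xi$ backward from $b$, gives (9). ∎

### A.3 Freezing the Hessian

Let $W=\lceil\Gamma/(s\theta)\rceil$, where $\Gamma\ge1$ is an absolute constant chosen at the end. The symbol $\lesssim$ hides constants that depend on $\Gamma$. Since $sT\ge\theta^{-3}$, we have $W/T\lesssim\theta^2$. If $6W>T$, then $\theta\gtrsim1$ and (8) already proves the theorem. So assume $6W\le T$.

Draw $a$ uniformly from $\{0,\dots,T-3W-1\}$, independently of the run, and put $b=a+3W$. From now on, expectations include $a$, and an index in $[a,b]$ means $a$ plus a fixed offset. By (8) and (5), for $a\le j\le b$,
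$$\mathbb E\big(\|u_j\|^2+\|v_j\|^2\big)\le2V^2,\qquad\mathbb E\|x_j-x_a\|^2\lesssim(sW)^2V^2+sW\varsigma^2\lesssim V^2/\theta^2.$$

Obtain $A$ from $A_a$ by moving its eigenvalues in $(-\theta^2,\theta^2)$ to $\theta^2$. This matrix is determined before $w_a$ is drawn. With $D_j=\|A_j-A\|$,
$$(\mathbb ED_j^2)^{1/2}\lesssim D:=\theta^2+L_2V/\theta,\qquad\sqrt D\,V\le DV/\theta\le\mathcal R.\tag{10}$$

Put $\xi_j=(u_j,|A|^{1/2}v_j)$. Taylor's theorem gives $u_{j+1}=u_j+A_j(x_{j+1}-x_j)+r_j$, with $\|r_j\|\le\frac{L_2}2\|x_{j+1}-x_j\|^2$. So in each eigenspace of $A$, the sequence $\xi_j$ obeys the recursion of Lemma 1. The forcing is $f_j^{(1)}+f_j^{(2)}+f_j^{(3)}$, where
$$\begin{aligned}f_j^{(1)}&=\big(s(A_j-A)(v_j-u_j)+r_j,\ 0\big),\\ f_j^{(2)}&=\big(-s(A_j-A)w_j,\ 0\big),\\ f_j^{(3)}&=-s\big(Aw_j,\ |A|^{1/2}w_j\big).\end{aligned}$$
Let $\Sigma_t^{(1)},\Sigma_t^{(2)},\Sigma_t^{(3)}$ be their contributions to the sum in (9).

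By Cauchy–Schwarz and (10),
$$\mathbb E\|\Sigma_t^{(1)}\|\lesssim sWDV+L_2s^2W(V^2+\sigma^2)\lesssim DV/\theta+L_2V^2\lesssim\mathcal R.$$

Given $a$, the other two contributions are sums of martingale differences. This includes the terms with $j\ge t$, because the kernels depend only on $A$. Hence
$$\mathbb E\|\Sigma_t^{(2)}\|^2\lesssim s^2WD^2\sigma^2\lesssim D^2V^2\le\mathcal R^2.$$
For the third contribution, we sum over $t$ before maximizing over the eigenvalue:
$$\sum_{t=a}^{b-1}\mathbb E\|\Sigma_t^{(3)}\|^2\le3Ws^2\sigma^2\sup_\lambda\,2|\lambda|\sum_{i\in\mathbb Z}\|\mathcal G_i(\lambda)\|^2\lesssim Ws\sigma^2\sup_\lambda\frac{|\lambda|}{\theta+|\lambda|}\le W\varsigma^2.$$

Averaging (9) over the middle third of the window now gives
$$\frac1W\sum_{t=a+W}^{a+2W-1}\mathbb E\|\xi_t\|\le4e^{-\Gamma/8}\,\mathbb E\big(\|\xi_a\|+\|\xi_b\|\big)+O_\Gamma(\mathcal R).\tag{11}$$

### A.4 Absorbing the boundary terms

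Define $Z_t=\|(u_t,|A_t|^{1/2}v_t)\|$, which does not depend on the window. Let $\bar Z=\frac1T\sum_{t=0}^{T-1}\mathbb EZ_t$. By (8), $\bar Z\le V$ is finite.

If $X,Y$ are symmetric and $\|X-Y\|\le D'$, then $X^2\preceq2(|Y|+D'I)^2$. The square root is operator monotone, so $|X|\preceq\sqrt2(|Y|+D'I)$. Thus each of $Z_j$ and $\|\xi_j\|$ is at most twice the other plus $2\sqrt{D_j}\|v_j\|$. By (10), this extra term has expectation $O_\Gamma(\mathcal R)$.

For a fixed offset $i$, the index $a+i$ is uniform on all but $3W$ of the $T$ times. Applying Cauchy–Schwarz and (8) to the omitted times gives
$$\mathbb EZ_{a+i}\le2\bar Z,\qquad\bar Z\le\mathbb EZ_{a+i}+\sqrt{3W/T}\,V\le\mathbb EZ_{a+i}+O_\Gamma(\theta V).$$
Inserting these bounds in (11) yields $\bar Z\le64e^{-\Gamma/8}\bar Z+O_\Gamma(\mathcal R)$. Take $\Gamma=40$. Since $\|u_t\|\le Z_t$, the theorem follows. ∎

## Appendix B: Proof of Theorem 4

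### B.1 Tools shared by the three lower bounds

**Normalization.** We may assume $\Delta=G=L_1=\dots=L_p=1$. Indeed, lowering all these parameters to their minimum shrinks the class and preserves stability. Dividing the objective by that minimum then changes $\alpha$ by a constant factor, and the proofs use (7) only up to constant factors. Constants now depend only on $p$. We write $\sigma^2=d\sigma_{\rm DP}^2=\alpha^2T$.

**Three functions.** Fix the following smooth functions.

- A nondecreasing $S$, with $S=0$ on $(-\infty,\frac12]$ and $S=1$ on $[1,\infty)$.
- A nondecreasing $\Phi\ge0$, constant on each side of $[-2,2]$, with $\Phi'\ge1$ on $[-1,1]$.
- The bowl $\Psi(x)=\int_0^{\|x\|}\varphi(r)\,dr$, where $\varphi$ is nondecreasing, $\varphi(r)=r$ on $[0,1]$, and $\varphi$ is constant on $[2,\infty)$.

Each derivative of $\Psi$ of order at least one is bounded independently of the dimension. Also $\|\nabla\Psi(x)\|\ge\min\{\|x\|,1\}$.

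**Change of measure.** Let $P,P'$ be laws of a finite sequence of vectors, each conditionally Gaussian with covariance $\sigma_{\rm DP}^2I$ given the past. Suppose that on every path the conditional means differ by vectors $\delta_i$ with $\sum_i\|\delta_i\|^2\le D^2$. Then every event $E$ satisfies
$$P(E)^2\le e^{D^2/\sigma_{\rm DP}^2}P'(E).\tag{12}$$
This follows from Cauchy–Schwarz, because $(dP/dP')^2\exp(-\sum_i\|\delta_i\|^2/\sigma_{\rm DP}^2)$ has mean one under $P'$.

### B.2 Noise limits the bandwidth

Let $\mathcal H_j$ be the strictly lower triangular $j\times j$ matrix of convolution with $h$. Define
$$\|h\|_{2,j}^2=\sum_{i\le j}h_i^2,\qquad\varrho_j=\frac{\|h\|_{2,j}}{1+\|\mathcal H_j\|}.$$

**Lemma 2.** *Run (4) on any $1$-smooth function on $\mathbb R^n$, with noise $\mathcal N(0,\sigma_{\rm DP}^2I_n)$. For $j\le t$ with $\varrho_j>0$, and any $r>0$,*
$$\Pr(\|x_t\|\le r)\le\Big(\frac{e\,r}{\varrho_j\sigma_{\rm DP}\sqrt n}\Big)^{n/2}.$$

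*Proof.* Put $a_{t-i}=h_i/\|h\|_{2,j}^2$ for $1\le i\le j$, and let all other $a_l$ be zero. For $v\in\mathbb R^n$, compare the law of $(g_l)_{l<t}$ with that of $(g_l-a_lv)_{l<t}$.

This shift moves $x_l$ by $(h*a)_lv$, and in particular it moves $x_t$ by $v$. The conditional means at time $l$ differ by at most $(|a_l|+|(h*a)_l|)\|v\|$. Over $l<t$, the squares of these bounds sum to at most $\|v\|^2/\varrho_j^2$. By (12),
$$\Pr(\|x_t\|\le r)^2\le e^{\|v\|^2/(\varrho_j\sigma_{\rm DP})^2}\Pr(\|x_t+v\|\le r).$$
Average over $v$ in the ball of radius $\varrho_j\sigma_{\rm DP}\sqrt n$. The exponential is at most $e^n$. The last probability has average at most $(r/(\varrho_j\sigma_{\rm DP}\sqrt n))^n$, by comparing volumes. ∎

### B.3 Stability limits the slope

**Lemma 3.** *Suppose $H$ is stable and $\sum_{j<m}|h_j|\le\frac14$ for an integer $m\ge1$. Then for $0<\nu\le2/m$,*
$$\max_{|z|=e^{-\nu}}|H(z)|\le\frac{64}{(m\nu)^2}.$$

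*Proof.* The Koebe map $k(\zeta)=4\zeta/(1-\zeta)^2$ sends the unit disc conformally onto $\mathbb C\setminus(-\infty,-1]$. By stability, $\psi=k^{-1}\circ H$ is analytic in the disc, with $|\psi|<1$.

On the disc, $k^{-1}$ is bounded by $1$ and vanishes at $0$, so its Taylor coefficients have modulus at most $1$. The coefficients of $\psi$ of degree below $m$ therefore have absolute sum at most $\sum_{i\ge1}4^{-i}=\frac13$.

The remainder of $\psi$ is bounded by $\frac43$ and vanishes to order $m$. Schwarz's lemma gives $|\psi(z)|\le\frac13+\frac43|z|^m$, which is below $e^{-1/2}$ on $|z|=e^{-2/m}$. By Hadamard's three-circle theorem, $|\psi|\le e^{-m\nu/4}$ on $|z|=e^{-\nu}$. On that circle, $|H|\le\sinh^{-2}(m\nu/8)\le64/(m\nu)^2$. ∎

For a sequence on any initial time interval, put $\|a\|_\nu^2=\sum_te^{-2\nu t}a_t^2$. By causality and Parseval's identity, Lemma 3 gives
$$\|h*a\|_\nu\le64(m\nu)^{-2}\|a\|_\nu.\tag{13}$$

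### B.4 The instance

With the convention $y_0=1$, define on $\mathbb R^K$ the following version of the chain of Carmon et al. (2020):
$$\bar f(y)=\sum_{k=1}^K\big[S(-y_{k-1})\Phi(-y_k)-S(y_{k-1})\Phi(y_k)\big].$$
It has three properties.

1. We have $|\bar f|\le CK$ and $|\partial_k\bar f|\le C_2$. Each summand involves only two consecutive coordinates. So the derivatives of orders $2,\dots,p+1$ are bounded independently of $K$.
2. For $k\ge2$, we have $|\partial_k\bar f|\le C_2\big[(|y_{k-1}|-\frac12)_++(|y_k|-\frac12)_+\big]$.
3. If $|y_K|<1$, then $\|\nabla\bar f(y)\|\ge1$. To see this, take the first $k$ with $|y_k|<1$. All terms of $\partial_k\bar f$ are nonpositive, and one is at most $-1$.

Choose constants in the order $c_0$ (small), $C_1$ (large), $c_2$ (small), $c_1$ (small), and finally $\alpha_0$. Set
$$\gamma=c_1\alpha^{\frac{4p}{7p+1}},\qquad R=C_1\gamma^{1/p},\qquad\lambda=\frac\gamma R\le\frac1{C_1},\qquad K=\Big\lfloor\frac{c_2}{\gamma R}\Big\rfloor.$$
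Then $R\le1$, $\gamma\le\sqrt\alpha$ and $c\alpha^{-4/7}\le K\le C/\alpha\le d/2$. For $x=(y,z)\in\mathbb R^K\times\mathbb R^{d-K}$, let
$$F(y,z)=\gamma R\,\bar f(y/R)+c_0\Psi(z).$$
The first term has initial gap at most $Cc_2$ and gradient norm at most $C\sqrt{c_2\lambda}$. Its derivatives of orders $2,\dots,p+1$ are at most $C\gamma R^{-p}$. Hence A1–A3 hold. The two blocks evolve independently.

Let $t_*$ be the first $j$ with $\sigma\varrho_j\ge8\gamma/c_0$, or $\infty$ if there is none. We show that the bowl keeps the gradient large from time $t_*$ on, and that the chain does so before $t_*$.

### B.5 Times $t\ge t_*$

Apply Lemma 2 to the $z$ block, with $j=t_*$ and $n=d-K\ge d/2$. It gives $\Pr(\|z_t\|\le\gamma/c_0)\le2^{-d/4}$. By (7) and a union bound, with probability at least $0.995$ we have $\|\nabla F(x_t)\|\ge\gamma$ for all $t_*\le t\le T$.

### B.6 Times $t<t_*$

All sequences in this subsection are restricted to times $t\le T$ with $t<t_*$.

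**The initial gain is small.** Let $m=\lfloor(c_0\sigma/(40\gamma))^2\rfloor+1$. Then $m\le2T$ and $T/m\le C\gamma^2/\alpha^2\le C/\alpha$.

We may assume $\sum_{j<m}|h_j|\le\frac14$. Otherwise, let $j<m$ be the first index at which the partial sum exceeds $\frac14$. Then $\|\mathcal H_j\|\le\frac14$ and $\|h\|_{2,j}\ge1/(4\sqrt j)$. So $\sigma\varrho_j\ge\sigma/(5\sqrt j)\ge8\gamma/c_0$, and $t_*\le j$. Now replace $h_j,h_{j+1},\dots$ by zero, keeping $t_*$ fixed. This changes neither the iterates nor $\varrho_t$ before $t_*$. The new filter is stable, because $|H|\le\frac14$.

**The noise in the chain is small.** Taking $\nu=1/T$ in (13) gives $\|\mathcal H_t\|\le64e(T/m)^2\le C\alpha^{-2}$. Since $t<t_*$, it follows that $\sigma\|h\|_{2,t}\le C\gamma\alpha^{-2}$.

Write the $k$th coordinate sequence as $y_k=\xi_k+\zeta_k$, where $\xi_k=-h*w_k$ and $\zeta_k=-h*\partial_kF$. Each $\xi_{k,t}$ is a centered Gaussian with standard deviation at most $C\gamma\alpha^{-2}d^{-1/2}\le CR\sqrt\alpha$. So all $|\xi_{k,t}|$ are at most $R/2$, except with probability $2K(T+1)e^{-c/\alpha}\le0.005$. We work on this event.

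**The signal travels slowly.** For $k\ge2$, property 2 gives $|\partial_kF(x_t)|\le C_2\lambda(|\zeta_{k-1,t}|+|\zeta_{k,t}|)$. Take $\nu=16\sqrt{C_2\lambda}/m$, which is at most $2/m$ when $C_1$ is large. Then (13) gives
$$\|\zeta_k\|_\nu\le\tfrac14\big(\|\zeta_{k-1}\|_\nu+\|\zeta_k\|_\nu\big),\qquad\text{so}\qquad\|\zeta_k\|_\nu\le\tfrac13\|\zeta_{k-1}\|_\nu.$$
Property 1 and (13) give $\|\zeta_1\|_\nu\le R\sqrt T$. Therefore $|\zeta_{K,t}|\le e^{\nu T}3^{1-K}R\sqrt T$. Moreover,
$$\frac{\nu T}K\le C\sqrt{\frac\gamma R}\cdot\frac{\gamma^2}{\alpha^2}\cdot\gamma R\le C'\,\frac{\gamma^{(7p+1)/(2p)}}{\alpha^2}\le1$$
for small $c_1$, since $C'$ does not depend on $c_1$.

Finally, $K\ge c\alpha^{-4/7}$ and $\ln T\le\alpha^{-1/2}$, so $|\zeta_{K,t}|\le3(e/3)^KR\sqrt T<R/2$. Hence $|y_{K,t}|<R$, and property 3 gives $\|\nabla F(x_t)\|\ge\gamma$. ∎

## Appendix C: Proof of Theorem 5

Here $h_j=\eta(1-\beta^j)$, with $h_0=0$. This sequence is nondecreasing and concave. Also $H(z)=h_1z/((1-z)(1-\beta z))$. Stability requires $H(-1)\ge-1$, so $h_1\le4$.

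**Case 1: $Th_T\le1/\alpha$.** Take $F(x)=\frac12\sin(\sqrt\alpha\,y)$, where $y$ is the first coordinate. The gradients contribute at most $\frac12\alpha Th_T\le\frac12$ to $\sqrt\alpha\,|y_t|$. The noise contributes a Gaussian with standard deviation at most $\sqrt\alpha\cdot\alpha Th_T\le\sqrt\alpha$. So $\sqrt\alpha\,|y_t|\le1$ with probability at least $\frac12$. Hence $\mathbb E\|\nabla F(x_t)\|\ge c\sqrt\alpha$ for every $t$.

**Case 2: $Th_T>1/\alpha$.** For a small constant $c_0\le\frac14$, put
$$\lambda=\frac{c_0}{\alpha Th_T},\qquad R=\frac{c_0}\lambda\ge1,\qquad F(x)=\lambda R^2\Psi(x/R).$$
This objective satisfies A1–A3. It equals $\frac\lambda2\|x\|^2$ wherever $\lambda\|x\|\le c_0$.

First run the method on the exact quadratic. With $a=\lambda h_1\le1$, we have $x=-q*w$, where
$$\sum_jq_jz^j=\frac{h_1z}{1-(1+\beta-a)z+\beta z^2}.$$
For $j\ge1$, we have $q_{j+1}+\beta q_{j-1}=(1+\beta-a)q_j$ and, by induction, $q_j^2-q_{j+1}q_{j-1}=\beta^{j-1}h_1^2$. Square the first identity and substitute the second. For $Q(z)=\sum_jq_j^2z^j$, this gives
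$$\big[(1-z)(1-\beta^2z)+a'z\big]Q(z)=h_1^2z\,\frac{1+\beta z}{1-\beta z},\qquad a'=a(2+2\beta-a)\in[a,4a].\tag{14}$$
Let $U_t=\sum_{j\le t}q_j^2$, so that $\mathbb E\|x_t\|^2=\sigma^2U_t$.

*Upper bound on $U_T$.* Evaluate (14) at $z=r=e^{-1/T}$. Since $h_1/(1-\beta r)\le h_T/(1-e^{-1})$, we get $\lambda U_T\le e\lambda Q(r)\le9h_T$.

*Lower bound on $U_t$ for $T/2\le t\le T$.* Divide (14) by $(1-z)^3$ and compare the coefficients of $z^t$. Using $h_j\ge jh_t/t$, we obtain
$$\big(1+2(1-\beta)t+2at^2\big)U_t\ge h_1\sum_{j\le t}(t+1-j)h_j\ge\frac{h_1h_tt^2}6.$$
Now $\lambda th_t\ge c_0/(4\alpha)>1$ and $h_t\le h_1\min\{t,1/(1-\beta)\}$. Therefore $at^2>1$ and $at>1-\beta$; in particular $T\ge2$. The bracket is thus at most $5at^2$, and $\lambda U_t\ge h_t/30\ge h_T/60$.

Consequently $\mathbb E\|\lambda x_t\|^2$ is at most $9c_0\alpha$ for all $t\le T$, and at least $c_0\alpha/60$ for $t\ge T/2$. Each $x_t$ is a centered isotropic Gaussian. So with probability at least $1-2Te^{-cd}\ge\frac12$, every $\|x_t\|$ is within a factor $2$ of its root mean square.

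On this event the run stays in the quadratic region, so it coincides with the run on $F$. At least a third of the times $t<T$ then have $\|\nabla F(x_t)\|\ge c\sqrt\alpha$. ∎

## Appendix D: Proof of Theorem 6

We hide a chain along orthonormal directions $u_1,\dots,u_K$. Under Gaussian noise, an optimizer could combine a weak estimate of the next direction with a very long step. To prevent this, we switch off the next link unless the query is close to the span of the directions already found.

### D.1 The instance

Let $B_0=\|S'\|_\infty\|\Phi\|_\infty$, $\kappa=1/(8+8B_0)$ and $\iota(y)=S(y/\kappa)$. Fix a smooth function $\pi\ge0$ such that:

- $\pi(y)=y^2$ outside $[\kappa,4]$;
- $\pi'\le4\kappa$ on $[0,1]$;
- on $[1,\infty)$, $\pi'(y)$ has the sign of $y-3$, and $\pi(3)=0<\pi''(3)$.

Then $\omega(y)=y^2-\pi(y)$ is supported in $[\kappa,4]$, and $|\omega|\le16$. Outside $(0,1)$ we have $\pi\le C\pi'^2$. Everywhere, $\pi'^2\le C\pi$ and $\iota'^2\le C\iota$, as for any nonnegative function with bounded second derivative.

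Put $y_0=1$ and $y_k=\langle u_k,x\rangle$. Let $x_\perp$ be the component of $x$ orthogonal to all the $u_k$. For large constants $A\ge1$ and then $A'$, put $Q_0=A'K$ and define
$$Q=1+\|x\|^2-\sum_{k=1}^K\omega(y_k)=1+\|x_\perp\|^2+\sum_{k=1}^K\pi(y_k),\qquad n_k=\sum_{j=k-1}^K\iota(y_j),$$
$$\chi_k=S(An_k/Q),\qquad\ell_k=S(y_{k-1})\Phi(y_k),\qquad\mathcal L=\sum_{k=1}^K\chi_k\ell_k,$$
$$\bar F(x)=2Q_0\Psi\big(x/\sqrt{Q_0}\big)-\big(1-S(\|x\|^2/Q_0)\big)\sum_{k=1}^K\omega(y_k)-\mathcal L.\tag{15}$$
Let $\bar F_k$ be given by the same formulas, using the first expression for $Q$, with $y_j$ replaced by $0$ for all $j>k$. It depends only on $u_1,\dots,u_k$.

**Lemma 4.** *The following hold, with constants independent of $K$ and $d$.*

(a) *$\bar F(0)-\inf\bar F\le CK$ and $\|\nabla\bar F\|\le C\sqrt K$. The derivatives of orders $2,\dots,p+1$ are bounded by $C$.*

(b) *If $y_K<1$ or $\|x\|^2\ge Q_0/2$, then $\|\nabla\bar F(x)\|\ge\frac12$.*

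(c) *$\|\nabla\bar F_k-\nabla\bar F_{k-1}\|\le C$ everywhere.*

(d) *$\nabla\bar F(x)=\nabla\bar F_k(x)$ if $\|x\|^2>Q_0$. The same holds if $|y_j|<\kappa/2$ for all $j>k$ and, in addition, $y_k<\frac12$ or $Q>2A$.*

*Proof.* Call $k$ *critical* at $x$ if $y_{k-1}\ge\frac12$ and $n_k\le Q/A$. In any derivative of $\chi_k\ell_k$, the terms that differentiate $\chi_k$ vanish unless $k$ is critical. A critical $k$ has $\iota(y_{k-1})=1$. So the values $n_k$ at critical indices are at least $1$ and differ from each other by at least $1$. Hence **there are at most $Q/A$ critical indices**.

*(a)* The gap bound is immediate. We have $\|\nabla Q\|\le C\sqrt Q$ and $\|\nabla n_k\|\le C\sqrt{n_k}$, and the higher derivatives of $Q$ and $n_k$ are bounded. So for critical $k$, we have $\|\nabla\chi_k\|\le CQ^{-1/2}$, and the higher derivatives of $\chi_k$ are at most $C/Q$.

Apply Leibniz's rule to a derivative of $\mathcal L$ of order at least two. There are three kinds of terms.

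- Terms that do not differentiate $\chi_k$ have a bounded sum, since $\ell_k$ involves only two consecutive coordinates.
- Terms with one derivative on $\chi_k$ also differentiate $\ell_k$, along some unit vector $v$. Put $v_k=\langle u_k,v\rangle$ and $v_0=0$. These terms sum to at most $CQ^{-1/2}\sum_{k\text{ critical}}(|v_{k-1}|+|v_k|)\le C$.
- The remaining terms are $O(Q)$ in number, and each is $O(1/Q)$.

The same count gives $\|\nabla\mathcal L\|\le C\sqrt K$.

In the middle term of (15), the $i$th derivative of the cutoff is $O(Q_0^{-i/2})$. The sum is $O(K)$, its gradient is $O(\sqrt K)$, and its higher derivatives are $O(1)$. So this term obeys the required bounds, as does the first term.

*(b)* Suppose first that $\|x\|^2\ge Q_0/2$. For large $A'$ we have $Q>2A(K+1)$, so $\mathcal L$ vanishes near $x$. The first term of (15) has gradient norm at least $\sqrt{2Q_0}$. The second has gradient norm at most $C\sqrt K$, with $C$ independent of $A'$. The claim follows for large $A'$.

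Otherwise, $\bar F=Q-1-\mathcal L$ near $x$. Regard $\mathcal L$ as a function of $(Q,y)$, and put $b=1-\partial_Q\mathcal L$ and $e_j=\partial_{y_j}\mathcal L$. Then
$$\nabla\bar F=2bx_\perp+\sum_j\Gamma_ju_j,\qquad\Gamma_j=b\pi'(y_j)-e_j.$$
The count of critical indices gives $1\le b\le1+B_0$, and
$$0\le\chi_jS(y_{j-1})\Phi'(y_j)\le e_j\le C\big[\iota'(y_j)+S'(y_j)+S(y_{j-1})\Phi'(y_j)\big].$$
In particular, $e_j=0$ when $y_j\ge2$, and $e_j^2\le C(\iota(y_{j-1})+\iota(y_j))$. These constants do not depend on $A$.

Suppose that $\|\nabla\bar F\|<\frac12$, and let $k$ be the first index with $y_k<1$. We bound each $\pi(y_j)$.

- If $y_j\notin(0,1)$, the two terms of $\Gamma_j$ cannot cancel, so $\pi(y_j)\le C\Gamma_j^2$.
- If $y_j\in[\kappa,1)$, then $\pi(y_j)\le1=\iota(y_j)$.
- If $y_j\in(0,\kappa)$, then $\pi(y_j)=\pi'(y_j)^2/4\le\Gamma_j^2+e_j^2$.

The last two cases occur only for $j\ge k$. Since $n_k\ge1$, summing gives $Q\le Cn_k$. Choose $A$ at least this constant, so that $\chi_k=1$.

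If $y_k\in[-1,1)$, then $\Gamma_k\le4\kappa(1+B_0)-1=-\frac12$. If $y_k<-1$, then $\Gamma_k\le-2$. Both contradict $\|\nabla\bar F\|<\frac12$.

*(c)* Let $\mathcal F(x,r)$ be the formula for $\bar F_k$ with $y_k$ replaced by a free variable $r$. Then
$$\nabla\bar F_k-\nabla\bar F_{k-1}=\partial_r\mathcal F(x,y_k)\,u_k+\int_0^{y_k}\partial_r\nabla_x\mathcal F(x,r)\,dr.$$
For $r$ between $0$ and $y_k$, we have $\omega(r)\le y_k^2$. So $Q\ge1$ still holds, and so does $\|\nabla_xQ\|\le C\sqrt Q$. For a critical index $i$, both $\partial_r\chi_i$ and $\partial_r\nabla_x\chi_i$ are $O(1/Q)$. Only $\ell_k$ and $\ell_{k+1}$ depend on $r$. Thus $\partial_r\mathcal F$ and $\partial_r\nabla_x\mathcal F$ are bounded. Both vanish for $|r|\ge4$, which proves (c).

*(d)* If $\|x\|^2>Q_0$, only the first term of (15) survives in either function. In the other case, $\omega(y_j)$, $\iota(y_j)$ and $S(y_j)$ vanish near $x$ for $j>k$. The two functions can then differ only in $\chi_{k+1}\ell_{k+1}$. Since $n_{k+1}\le1$, this term vanishes near $x$ when $y_k<\frac12$ or $Q>2A$. ∎

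### D.2 Each link takes many queries

Set $\gamma=c_1\alpha^{2p/(3p+1)}$, $R=C_1\gamma^{1/p}$ and $K=\lfloor c_2/(\gamma R)\rfloor\le C/\alpha$. Let $F(x)=2\gamma R\,\bar F(x/R)$. With constants chosen in the same order as in B.4, Lemma 4(a) gives A1–A3.

Rescale the queries by $1/R$ and the answers by $1/(2\gamma)$. The optimizer then observes $\nabla\bar F$ plus Gaussian noise of variance $\alpha^2T/(4\gamma^2d)$ per coordinate.

Draw $(u_1,\dots,u_K)$ uniformly among orthonormal frames. Split the queries into $K-1$ consecutive blocks, possibly empty, each of at most $n=\lceil T/(K-1)\rceil$ queries. Consider the *hybrid run*, which answers block $k$ using $\bar F_k$. Let $P_{<k}$ be the projection onto the span of $u_1,\dots,u_{k-1}$. We bound two bad events in the hybrid run.

**Event 1:** some query in a block $k$ has $\|x\|^2\le Q_0$ and $|y_j|\ge\kappa/2$ for some $j>k$. For this event, we count the output as part of block $K-1$.

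Given $u_1,\dots,u_k$ and the query, $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. By the spherical cap bound, the event has probability at most $2K(T+1)e^{-cd/K}$.

**Event 2:** some query in a block $k$ has $y_k\ge\frac12$ and $\|x-P_{<k}x\|^2\le2A+16$.

Suppose block $k$ were answered using $\bar F_{k-1}$ instead. Its queries would then be independent of $u_k$ given $u_1,\dots,u_{k-1}$. The event would occur in this block with probability at most $ne^{-cd}$.

The queries in the block depend on at most $n-1\le T/(K-1)$ of its answers. By Lemma 4(c) and (12), the squared probability in the hybrid run is at most
$$ne^{-cd}\exp\Big(\frac{Cd\gamma^2}{\alpha^2K}\Big)\le ne^{-cd}\exp\big(C'c_1^{3+1/p}d\big)\le ne^{-cd/2},$$
provided $c_1$ is small.

By (7), the two events have total probability below $0.01$. Suppose neither occurs, and consider a query in block $k$ with $\|x\|^2\le Q_0$. If $Q\le2A$, then $\|x-P_{<k}x\|^2\le Q+\omega(y_k)\le2A+16$, and so $y_k<\frac12$.

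Lemma 4(d) therefore applies to every query. The hybrid run thus equals the true run driven by the same randomness. Its output has $y_K<1$ or $\|x\|^2>Q_0$. By Lemma 4(b), $\|\nabla F(\hat x)\|\ge\gamma$.

This holds with probability at least $0.99$ over the frame and the run. Hence it holds with at least that probability for some fixed frame. ∎
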